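\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lemma}{Lemma}
\providecommand{\e}{\mathrm{e}}
\begin{document}
\begin{frontmatter}
\title{Optimality of the 1-Cycle in Output Corridor Control of Reversible Compartment Networks with One Link Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of impulses needed to hold the output of a linear pharmacokinetic model in a given corridor is studied. The plant is a reversible compartment network of any size in series with one link stage, either a first-order lag (absorption or effect site) or an infusion of fixed duration. For every corridor, it is proven that equal doses at equal intervals, i.e., the 1-cycle spanning the corridor, are optimal among all dosing schedules. Although a single interval can exceed the period by an arbitrarily large factor, $N$ doses never hold the corridor longer than $N$ periods plus an explicit constant, which vanishes when the plant starts on the 1-cycle. Every other periodic regime in the corridor needs strictly more doses per unit time. For the lag link, a model-based pulse-modulated feedback attains the optimal rate without overshoot. An exact test of model feasibility follows. For general positive plants, in contrast, 1-cycles can be suboptimal by an arbitrarily large factor.
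\end{abstract}
\end{frontmatter}

\section{Introduction}
In discrete dosing, each control action has a cost of its own: an injection has to be given or a tablet remembered. At the same time, the drug concentration must stay above the effective level and below the toxic one. The customary answer is to give equal doses at equal intervals. For boluses into a single compartment with elimination rate $p$, this is evidently best, as no interval can exceed the time $p^{-1}\ln(M/m)$ of decay from the upper level $M$ to the lower level $m$; see, e.g., \citet{GP82}.

In pulse-modulated control, such a regimen is called a 1-cycle, and corridor control by stabilizing a 1-cycle was proposed by \citet{MPZ24}. \citet{MP26a} proved that a third-order cascade has a 1-cycle spanning any given corridor, and used its dose and period to judge the clinical feasibility of patient models. The first-order plant is treated in \citet{MP26b}. In pharmacometrics, regular regimens fitting a therapeutic range are studied by \citet{HB21} and \citet{AT23}. Irregular schedules can be computed by optimization \citep{PS76,SPS15}. These works do not tell whether anything is lost by confining the design to 1-cycles. Without that knowledge, the failure of a 1-cycle to meet a clinical requirement does not show that the requirement cannot be met.

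The question becomes nontrivial as soon as the drug is exchanged with peripheral tissues. Holding the concentration near the upper level charges the tissues, which can then sustain it for many periods without any dosing (Section~\ref{sec:limits}). No bound on individual intervals can therefore decide whether alternating charging and rest saves doses.

The closest mathematical results concern quadrature. Equidistant nodes with equal weights are optimal for convolution classes generated by variation diminishing kernels; see \citet{N87} and the references therein. However, a rational transfer function with a variation diminishing impulse response has no zeros \citep{K68}, whereas peripheral compartments introduce zeros. A different argument is needed.

This paper makes three contributions. First, the spanning 1-cycle is proven optimal among all schedules, for every corridor and every reversible network with one link stage. The class includes the usual two- and three-compartment models with bolus, infusion, or first-order absorption, as well as bolus models with an effect site. Second, for the lag link, a feedback is shown to converge exponentially to this 1-cycle without overshoot. Third, a necessary and sufficient test of model feasibility is derived. Plants with two or more links in series, among them the cascade of \citet{MP26a}, are not covered.

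Section~\ref{sec:problem} introduces the plant and the problem, and Section~\ref{sec:background} describes the 1-cycles. The theorems are stated in Section~\ref{sec:results}. Section~\ref{sec:application} gives the feasibility test and two limiting examples. The proofs are collected in Section~\ref{sec:proof}.

\section{Problem definition}\label{sec:problem}
Let a linear compartment network have a Hurwitz Metzler matrix $A$, with the drug entering and being measured in the first (central) compartment. The network is \emph{reversible} if $SAS^{-1}$ is symmetric for a positive diagonal matrix $S$. This holds whenever the compartments exchange the drug in both directions along the edges of a tree, in particular, for mammillary and catenary models. By the spectral theorem, the impulse response is
\begin{equation}\label{eq:h}
h(t)=\sum_{i=1}^K c_i\e^{-p_it},\quad c_i>0,\quad 0<p_1<\dots<p_K .
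\end{equation}
Only~\eqref{eq:h} is used below, and the formula defines $h$ for all real $t$. The network is taken in the modal form
\begin{equation}\label{eq:modal}
\dot x_i=-p_ix_i+u,\qquad v=\sum\nolimits_{i=1}^K c_ix_i .
\end{equation}
The output $y$ is obtained from $v$ through either the \emph{lag link}
\begin{equation}\label{eq:lag}
\dot y=a(v-y),\qquad a>0,
\end{equation}
or the \emph{infusion link}
\begin{equation}\label{eq:inf}
y(t)=\frac1D\int_{t-D}^t v(s)\,ds,\qquad D\ge0,
\end{equation}
where $D=0$ means $y=v$. To unify notation, put $D=0$ for the lag link and $a=0$ for the infusion link.

Equation~\eqref{eq:lag} is the effect compartment of \citet{S79}. Since linear blocks commute, it also gives the plasma concentration under first-order absorption. Likewise, \eqref{eq:inf} gives the plasma concentration when each dose is infused at a constant rate over time $D$. A strictly monotone pharmacodynamic nonlinearity at the output merely changes the corridor bounds.

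A \emph{schedule} is a finite or infinite train of doses
\[
u(t)=\sum\nolimits_{n}\lambda_n\delta(t-t_n),\quad \lambda_n>0,\quad 0=t_0<t_1<\dots,
\]
with intervals $T_n=t_{n+1}-t_n$ and no finite accumulation of the firing times. It may be produced by any feedback or open-loop rule. Signals are right-continuous. The initial state $x(0^-)$ and the initial data of the link are nonnegative, as they are after any earlier dosing.

\paragraph*{\bf Minimum-rate corridor problem:}
Given $0<m<M$, the doses $\lambda_0,\dots,\lambda_{N-1}$ are said to \emph{hold the corridor until} $t_N>t_{N-1}$ if no further dose is given before $t_N$ and
\begin{equation}\label{eq:corridor}
y(t)\le M\ \ (t\ge0),\qquad y(t)\ge m\ \ (0\le t<t_N).
\end{equation}
Find the largest achievable mean interval $t_N/N$ as $N\to\infty$, and the schedules that achieve it.

\section{Background}\label{sec:background}
\paragraph*{\bf 1-cycles and their extreme values:}
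A 1-cycle is the periodic solution with $\lambda_n\equiv\lambda$ and $T_n\equiv T$. Its state $X=x(t_n^-)$ has the entries $X_i=\lambda/(\e^{p_iT}-1)$. Denoting by $g$ the impulse response from $u$ to $y$, its output is $\lambda z(t,T)$, where
\[
z(t,T)=\sum\nolimits_{k\ge0}g(t+kT),\qquad 0\le t<T .
\]
Let $z_{\max}(T)$ and $z_{\min}(T)$ be the supremum and infimum of $z(\cdot,T)$, and let $R(T)=z_{\max}(T)/z_{\min}(T)$.

\begin{prop}\label{prop:cycle}
The response $g$ increases up to a time $t_*\ge0$ and decreases afterwards. For $T>D$, there is $\tau\in[0,T)$ such that $z(\cdot,T)$ increases on $[0,\tau]$ and decreases on $[\tau,T)$. Moreover,
\[
z_{\min}(T)=z(T^-,T)=\sum\nolimits_{k\ge1}g(kT).
\]
For the lag link, $\tau>0$ and $z(0,T)=z_{\min}(T)$. For the infusion link, $\tau=t_*=D$. The function $R$ is continuous and maps $(D,\infty)$ onto $(1,\infty)$.
\end{prop}

\paragraph*{\bf The spanning 1-cycle:}
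By Proposition~\ref{prop:cycle}, there exist $T^*>D$ and $\lambda^*$ with
\begin{equation}\label{eq:design}
R(T^*)=M/m,\qquad \lambda^*=M/z_{\max}(T^*).
\end{equation}
This is the counterpart of the solvability theorem of \citet{MP26a}, and it is obtained by their intermediate value argument. The corresponding 1-cycle is called \emph{spanning}, and its state before a dose is denoted by $X^*$. Uniqueness is not presupposed; it is part of Corollary~\ref{cor:rate}.

The distance to $X^*$ is measured in the norm
\[
\|d\|=\sum\nolimits_{i=1}^K|d_i-d_{i+1}|,\qquad d_{K+1}\triangleq0,
\]
and the irregularity of the $n$th step of a schedule by
\[
\Delta_n\triangleq|\lambda_n-\lambda^*|+\lambda^*\,|T_n/T^*-1| .
\]

\section{Main Results}\label{sec:results}
The first theorem bounds the cumulative time and dose of an arbitrary schedule. It also shows that irregularity is paid for in time.

\begin{thm}\label{th:optimal}
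Consider plant~\eqref{eq:modal} with link~\eqref{eq:lag} or~\eqref{eq:inf}, and put $\rho=\|x(0^-)-X^*\|$. If $N$ doses hold the corridor until $t_N$, then
\begin{equation}\label{eq:main}
t_N\le\Big(N+\frac{\rho}{\lambda^*}\Big)T^*,\qquad
\sum_{n=0}^{N-1}\lambda_n\le N\lambda^*+\rho .
\end{equation}
Furthermore,
\begin{equation}\label{eq:stab}
\sum_{n=0}^{N-1}\Delta_n\le\rho+C\Big[\Big(N+\frac{\rho}{\lambda^*}\Big)T^*-t_N\Big],
\end{equation}
where $C$ depends only on the plant, the corridor, and an upper bound on $\rho$.
\end{thm}

If the plant starts on the 1-cycle, then $\rho=0$. In that case, no schedule gets ahead of the regular one at any dose, and only the regular one achieves $t_N=NT^*$.

The idea of the proof is that shortening an interval affects the network like an additional dose placed within that interval (Lemma~\ref{lem:order}). This makes the deviation from the 1-cycle an exact linear combination of the dose and interval deviations. The corridor yields a triangular system of inequalities for them (Lemma~\ref{lem:tests}). The sign pattern of the inverse system shows that later steps can recover at most what an earlier step has given up (Lemma~\ref{lem:inverse}).

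\begin{cor}\label{cor:rate}
For the plants of Theorem~\ref{th:optimal}, $R$ is strictly increasing on $(D,\infty)$, so~\eqref{eq:design} has exactly one solution there. Every infinite schedule with
\begin{equation}\label{eq:steady}
m\le\liminf_{t\to\infty}y(t),\qquad\limsup_{t\to\infty}y(t)\le M
\end{equation}
satisfies $\limsup_{N\to\infty}t_N/N\le T^*$. Among periodic solutions in the corridor, of any multiplicity, only the spanning 1-cycle attains equality.
\end{cor}

Constant doses and intervals achieve the optimal rate, but in general meet the corridor only asymptotically. For the lag link, consider the following feedback instead. Let $y_n$ be the output predicted if dosing stops after $t_n$, and let $y_{-1}$ be the unforced output. Put
\begin{equation}\label{eq:feedback}
\lambda_n=\min_{t>t_n}\frac{M-y_{n-1}(t)}{g(t-t_n)},
\end{equation}
and let $t_{n+1}$ be the instant at which the output, having peaked, falls to $m$. The dose~\eqref{eq:feedback} is the largest one causing no overshoot, which is the effect-site targeting rule of \citet{SG92}. It requires the model and its state.

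\begin{thm}\label{th:feedback}
Consider plant~\eqref{eq:modal}, \eqref{eq:lag}, and assume that $y_{-1}(t)<M$ for $t\ge0$, as holds for the drug-free state. Then the feedback is well defined, $y$ never exceeds $M$, and $y\ge m$ from the first time this inequality holds. With $\rho_1=\|x(t_1^-)-X^*\|$,
\begin{equation}\label{eq:conv}
\sum\nolimits_{n\ge1}\e^{p_1(t_n-t_1)}\Delta_n\le\rho_1 .
\end{equation}
\end{thm}

Hence $(\lambda_n,T_n)\to(\lambda^*,T^*)$ exponentially, and none of these initial states leads to another cycle or to chaos. By~\eqref{eq:conv} and~\eqref{eq:main}, a competing schedule started at $t_1$ from the same state gains at most $2\rho_1T^*/\lambda^*$ in time over the feedback, whatever the number of doses.

\section{Model feasibility analysis}\label{sec:application}
\subsection{An exact test}
Suppose that clinical practice requires a mean interval of at least $T_{\min}>D$ and doses of at most $\lambda_{\max}\in(0,\infty]$. Call a model \emph{feasible} if some infinite schedule satisfies~\eqref{eq:steady}, $\lambda_n\le\lambda_{\max}$ for all $n$, and $\limsup t_N/N\ge T_{\min}$.

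\begin{cor}\label{cor:test}
Consider a plant of Theorem~\ref{th:optimal}. If $\lambda_{\max}<\infty$, assume that $T_{\min}\ge t_*$. The model is feasible if and only if
\begin{equation}\label{eq:test}
R(T_{\min})\le M/m,\qquad \lambda_{\max}\,z_{\min}(T_{\min})\ge m .
\end{equation}
\end{cor}

The assumption $T_{\min}\ge t_*$ says that the required interval is no shorter than the time to peak of a single dose. It is automatic for the infusion link. A search over all schedules thus reduces to three steps.
\begin{description}
\item[Step~1:] Convert the desired range of effect into the concentration bounds $m$, $M$.
\item[Step~2:] Evaluate $z_{\min}$ and $z_{\max}$ at $T_{\min}$.
\item[Step~3:] If~\eqref{eq:test} holds, the dose $m/z_{\min}(T_{\min})$ repeated with the period $T_{\min}$ meets the requirements. Otherwise, no impulsive controller meets them.
\end{description}
Notice that $\lambda^*>\lambda_{\max}$ does not by itself make a model infeasible in this sense, whereas $T^*<T_{\min}$ does.

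\subsection{Two limiting examples}\label{sec:limits}
The cumulative form of~\eqref{eq:main} cannot be replaced by a bound on each interval. Take the two-compartment response
\[
g(t)=h(t)=\e^{-t}+9\varepsilon\e^{-\varepsilon t},\qquad 0<\varepsilon<1,
\]
and the corridor $[1,2]$. Here $z_{\max}-z_{\min}=h(0)>1$ and $z_{\min}(T)\le10/T$, whence $T^*<10$. Now run a 1-cycle with peak $2$ and a short period $T$. As $T\to0$, its dose rate tends to $0.2$, and the contribution of the slow mode to $y$ tends to $1.8$. For small $T$, dosing can therefore be suspended for the time $\varepsilon^{-1}\ln1.7$ without leaving the corridor. This is an arbitrarily large multiple of $T^*$. By Theorem~\ref{th:optimal}, charging the tissues to earn such rests never pays off in the long run.

The second example shows that positivity of the plant is not enough. It uses a response with several peaks.

\begin{prop}\label{prop:counter}
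For every $P=2^k$, $k\ge1$, there exist a stable positive linear plant and a corridor such that a 2-cycle with mean interval $P$ lies in the corridor, while every 1-cycle in the corridor has period less than $2$.
\end{prop}

\section{Proofs of the Main Results}\label{sec:proof}
\subsection{Proof of Proposition~\ref{prop:cycle}}
For the lag link, between doses and after the last one,
\begin{equation}\label{eq:unimodal}
\tfrac{d}{dt}\big(\e^{at}\dot y\big)=a\e^{at}\dot v<0 .
\end{equation}
Thus $\dot y$ changes sign at most once, from plus to minus. Since $g(0)=0=g(\infty)$ and $z(0,T)=z(T^-,T)$, both $g$ and $z$ have the stated shape.

For the infusion link with $D>0$, one has $D\dot y(t)=v(t)-v(t-D)$. In a 1-cycle, $v$ is $T$-periodic and decreases on $[0,T)$. Therefore, $\dot y>0$ on $(0,D)$ and $\dot y<0$ on $(D,T)$. The same formula shows that $g$ peaks at $D$. For $D=0$, the functions $g=h$ and $z$ decrease.

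In all cases $R>1$, and $R$ is continuous by locally uniform convergence of the series for $z$. As $T\to\infty$, one has $z_{\min}\to0$ and $z_{\max}\ge g(t_*)$, so $R\to\infty$. Finally, $R\to1$ as $T\downarrow D$. For $D>0$, the sums $\sum_{k\ge0}g(D+kT)$ and $\sum_{k\ge1}g(kT)$ have the same limit. For $D=0$, the Riemann sums $Tz(t,T)$ tend to $\int_0^\infty g$ uniformly in $t$. $\blacksquare$

\subsection{The deviation from the 1-cycle}
Fix a spanning 1-cycle and write $\lambda=\lambda^*$, $T=T^*$ until the end of Section~\ref{sec:pf2}. On $[0,T)$, its signal $v$ equals
\[
v^*(t)=\lambda\sum_{i=1}^K\frac{c_i\e^{-p_it}}{1-\e^{-p_iT}} .
\]
This formula defines $v^*$ for all real $t$, and $v^*(t)-v^*(t+T)=\lambda h(t)$. For an arbitrary schedule and $n\ge-1$, let
\[
v_n(t)=\sum_{i=1}^Kc_ix_i(0^-)\e^{-p_it}+\sum_{k=0}^n\lambda_kh(t-t_k),\quad t\in\mathbb R .
\]
For $n\ge0$, one has $v=v_n$ on $[t_n,t_{n+1})$ and $v\ge v_n$ on $[t_n,\infty)$. Compare $v_n$ with the 1-cycle aligned to the beginning and to the end of the $n$th interval:
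\begin{align*}
E_{2n}(t)&=v_n(t)-v^*(t-t_n),\\
E_{2n+1}(t)&=v_n(t)-v^*(t-t_{n+1}+T).
\end{align*}
The second formula also defines $E_{-1}$. With $d=x(0^-)-X^*$ and $h_k(t)=\sum_{i\le k}c_i\e^{-p_it}$, it reads
\begin{equation}\label{eq:init}
E_{-1}=\sum\nolimits_{k=1}^K(d_k-d_{k+1})h_k .
\end{equation}

Let $\phi(s)=\int_0^1\e^{-s\theta}d\theta$, which equals $(1-\e^{-s})/s$ for $s\ne0$. Introduce
\begin{align*}
\xi_{2n}&=\lambda_n-\lambda, & w_{2n}(p)&=\e^{pt_n},\\
\xi_{2n+1}&=\lambda\,\frac{T-T_n}{T}, & w_{2n+1}(p)&=\e^{pt_n}\frac{\phi(p(T-T_n))}{\phi(pT)},
\end{align*}
and the positive functions
\[
q_l(t)=\sum\nolimits_{i=1}^Kc_iw_l(p_i)\e^{-p_it}.
\]
Direct subtraction gives $E_l-E_{l-1}=\xi_lq_l$ for both parities of $l$. Hence
\begin{equation}\label{eq:expansion}
E_j=E_{-1}+\sum\nolimits_{l=0}^{j}\xi_lq_l .
\end{equation}
Note that $\Delta_n=|\xi_{2n}|+|\xi_{2n+1}|$. The functions $q_l$ depend on the schedule, but the following properties hold for every schedule.

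\begin{lemma}\label{lem:order}
For $0\le j<l$, the ratio $q_l/q_j$ is nonincreasing on $\mathbb R$ and at least $1$. For $l\ge0$, the ratio $q_l/h_k$ is nonincreasing and at least $w_l(p_1)$. For $j\in\{2n,2n+1\}$,
\begin{equation}\label{eq:wbounds}
w_j(p_1)\ge\e^{p_1t_n},\qquad q_{j+1}/q_j\le\e^{p_KT_n}.
\end{equation}
\end{lemma}
\begin{pf}
The function $\beta(s)=1/\phi(-s)=s/(\e^s-1)$ decreases, while $\beta(s)+s=\beta(-s)$ increases. Thus $-1\le\beta'\le0$. Since $\partial_p\ln\phi(ps)=(\beta(ps)-1)/p$, one has, for $p>0$,
\[
(\ln w_{2n+1})'(p)=t_n+\frac{\beta(pT-pT_n)-\beta(pT)}{p}.
\]
This number lies between $t_n=(\ln w_{2n})'$ and $t_{n+1}=(\ln w_{2n+2})'$. Also, $w_l(0)=1$ for all $l$. Therefore, for $j<l$, the ratio $w_l/w_j$ is nondecreasing in $p\ge0$ and at least $1$, and~\eqref{eq:wbounds} holds.

The ratio $q_l(t)/q_j(t)$ is the mean of $w_l(p_i)/w_j(p_i)$ under probabilities proportional to $c_iw_j(p_i)\e^{-p_it}$. Its derivative in $t$ is minus the covariance of this quantity with $p_i$. The covariance is nonnegative because both are nondecreasing in $i$. This proves the first statement.

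As $q_0=h$, it also follows that $q_l/h$ is nonincreasing and at least $w_l(p_1)$. The ratio $h/h_k\ge1$ is nonincreasing too, since $\e^{p_kt}(h-h_k)$ is nonincreasing and $\e^{p_kt}h_k$ is nondecreasing. Multiplying the two ratios gives the second statement. $\blacksquare$
\end{pf}

\subsection{A triangular system}
Let $I$ be a subset of $\{0,\dots,2N-1\}$. A family of compact intervals $J_i$, $i\in I$, is called \emph{ordered} if both endpoints of $J_i$ are nondecreasing in $i$. Denote by $\ell_i(f)$ the mean of $f$ over $J_i$ with the weight $\e^{at}$, or the value of $f$ at $J_i$ if $J_i$ is a point. Put
\begin{equation}\label{eq:s}
s_j=\frac{\ell_j(E_j)}{\ell_j(q_j)}\ \ (j\in I),\qquad s_j=\xi_j\ \ (j\notin I).
\end{equation}
The positivity step in the next lemma adapts the argument of \citet{K28} for the reciprocal of a power series with log-convex coefficients.

\begin{lemma}\label{lem:inverse}
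For any ordered family, and $0\le l\le 2N-1$,
\begin{equation}\label{eq:inverse}
\xi_l=\eta_l+s_l-\sum\nolimits_{0\le j<l}r_{lj}s_j ,
\end{equation}
where
\begin{equation}\label{eq:rbounds}
r_{lj}\ge0,\quad\sum_{l>j}r_{lj}\le1,\quad\sum_lw_l(p_1)|\eta_l|\le\rho .
\end{equation}
If $j+1\in I$, then $r_{j+1,j}=\ell_{j+1}(q_j)/\ell_{j+1}(q_{j+1})$.
\end{lemma}
\begin{pf}
Let either $f=q_j$ with $j\ge0$, or $f=h_k$ and $j=-1$. Put $I_j=\{i\in I:i>j\}$ and
\[
\alpha_{il}=\ell_i(q_l)/\ell_i(f),\qquad i,l\in I_j .
\]
This is the mean of $q_l/f$ over $J_i$ with the weight $\e^{at}f(t)$. A weighted mean of a nonincreasing function cannot grow when an endpoint of the interval moves to the right. By Lemma~\ref{lem:order}, $\alpha_{il}$ is thus nonincreasing in $i$ and at least $1$. For $f=h_k$, it is at least $w_l(p_1)$.

Set $r_l(f)=0$ for $l\notin I_j$, and define the remaining numbers by the triangular system
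\begin{equation}\label{eq:tri}
\sum_{l\in I_j,\ l\le i}\alpha_{il}\,r_l(f)=1,\qquad i\in I_j .
\end{equation}
The first unknown is positive. Subtracting the equations for consecutive elements $i<i'$ of $I_j$ gives
\[
\alpha_{i'i'}\,r_{i'}(f)=\sum_{l\in I_j,\ l\le i}(\alpha_{il}-\alpha_{i'l})\,r_l(f).
\]
By induction, all $r_l(f)$ are nonnegative. The last equation in~\eqref{eq:tri} now yields $\sum_lr_l(q_j)\le1$ and $\sum_lw_l(p_1)r_l(h_k)\le1$; these bounds are trivial if $I_j$ is empty. Hence the numbers
\[
r_{lj}=r_l(q_j),\qquad\eta_l=-\sum\nolimits_k(d_k-d_{k+1})\,r_l(h_k)
\]
satisfy~\eqref{eq:rbounds}. The first equation in~\eqref{eq:tri} gives $r_{j+1,j}$.

Denote the right-hand side of~\eqref{eq:inverse} by $\tilde\xi_l$. For $l\notin I$, one has $\tilde\xi_l=s_l=\xi_l$. For $i\in I$,
\begin{multline*}
E_{-1}+\sum_{l\le i}\tilde\xi_lq_l=s_iq_i+\Big(E_{-1}+\sum_{l\le i}\eta_lq_l\Big)\\
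+\sum_{j<i}s_j\Big(q_j-\sum_{j<l\le i}r_{lj}q_l\Big).
\end{multline*}
By~\eqref{eq:init} and~\eqref{eq:tri}, $\ell_i$ annihilates each bracket, so its value on the left-hand side is $s_i\ell_i(q_i)$. By~\eqref{eq:expansion} and~\eqref{eq:s}, the same is true with $\xi$ in place of $\tilde\xi$. Both vectors thus solve one triangular system with a positive diagonal, and they coincide. $\blacksquare$
\end{pf}

The corridor determines the signs of $s_j$ for a suitable family. Let $\tau$ be the peak time of the spanning 1-cycle. Put $\sigma=T-\tau$ for the lag link and $\sigma=D$ for the infusion link. In both cases, $T_\circ\triangleq\max(\tau,\sigma)<T$. Let $I$ consist of all even indices and of those $2n+1$ for which $T_n\ge T_\circ$, and take
\begin{equation}\label{eq:windows}
J_{2n}=[t_n,t_n+\tau],\qquad J_{2n+1}=[t_{n+1}-\sigma,t_{n+1}].
\end{equation}

\begin{lemma}\label{lem:tests}
Family~\eqref{eq:windows} is ordered. Under~\eqref{eq:corridor}, $s_j\le0$ for all even $j$ and $s_j\ge0$ for all odd $j$.
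\end{lemma}
\begin{pf}
The even intervals are evidently ordered. If $T_n\ge T_\circ$, then $t_n\le t_{n+1}-\sigma\le t_{n+1}$ and $t_n+\tau\le t_{n+1}\le t_{n+1}+\tau$, so $J_{2n+1}$ fits between its neighbors. If $T_n<T_\circ$, then $s_{2n+1}=\xi_{2n+1}>0$. It remains to find the sign of $\ell_j(E_j)$ for $j\in I$. Recall that $v_n\le v$ on $J_{2n}$, and note that $v_n=v$ in the interior of $J_{2n+1}$.

For the lag link,
\begin{equation}\label{eq:voc}
a\int_{t'}^{t''}\e^{at}v(t)\,dt=\e^{at''}y(t'')-\e^{at'}y(t').
\end{equation}
For $[t',t'']=J_{2n}$, the right-hand side is at most $\e^{at''}M-\e^{at'}m$. This is its value for the 1-cycle fired at $t_n$, which rises from $m$ to $M$ over $J_{2n}$. Hence $\ell_{2n}(E_{2n})\le0$. For $[t',t'']=J_{2n+1}$, the right-hand side is at least $\e^{at''}m-\e^{at'}M$. This is its value for the 1-cycle fired at $t_{n+1}-T$, which falls from $M$ to $m$ over $J_{2n+1}$. Hence $\ell_{2n+1}(E_{2n+1})\ge0$.

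For the infusion link, \eqref{eq:inf} gives directly
\begin{align*}
\ell_{2n}(E_{2n})&\le y(t_n+D)-M\le0,\\
\ell_{2n+1}(E_{2n+1})&=y(t_{n+1}^-)-m\ge0 .\quad\blacksquare
\end{align*}
\end{pf}

\subsection{Proof of Theorem~\ref{th:optimal}}
Apply Lemma~\ref{lem:inverse} to family~\eqref{eq:windows}. Let $r_j^{\rm o}$ and $r_j^{\rm e}$ be the sums of $r_{lj}$ over odd and even $l>j$, respectively. Then $r_j^{\rm o}+r_j^{\rm e}\le1$ and $\sum_l|\eta_l|\le\rho$.

The sum of $\xi_l$ over odd $l$ equals $\lambda(N-t_N/T)$. Summing~\eqref{eq:inverse} over these $l$ and using Lemma~\ref{lem:tests} gives
\begin{equation}\label{eq:odd}
\begin{split}
\Sigma&\triangleq\lambda(N-t_N/T)+\rho\\
&\ge\sum_{j\text{ odd}}(1-r_j^{\rm o})|s_j|+\sum_{j\text{ even}}r_j^{\rm o}|s_j|\ge0 .
\end{split}
\end{equation}
Summing over even $l$ gives
\[
\sum_{n<N}(\lambda_n-\lambda)\le\rho-\sum_{j\text{ even}}(1-r_j^{\rm e})|s_j|-\sum_{j\text{ odd}}r_j^{\rm e}|s_j|\le\rho .
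\]
This proves~\eqref{eq:main}.

For~\eqref{eq:stab}, two a priori bounds are needed. Since $\sum_{t_n<t}\lambda_ng(t-t_n)\le y(t)\le M$, the total dose in any time interval of unit length is at most $M/\min_{[1,2]}g$. Consequently, $x(t)$ is bounded. The coefficient of $c_i\e^{-p_i(t-t_n)}$ equals $x_i(t_n)-X_i^*-\lambda$ in $E_{2n}$ and $1$ in $q_{2n}$. Hence $|s_{2n}|\le\bar s$ for a constant $\bar s$. Further, without a new dose, $y$ drops below $m$ within a bounded time, so $T_n\le\bar T$. The constants $\bar s$ and $\bar T$ depend only on the plant, the corridor, and a bound on $\rho$.

Put $\kappa=\e^{-p_K\bar T}$. By~\eqref{eq:wbounds} and Lemma~\ref{lem:inverse}, $r_{j+1,j}\ge\kappa$ whenever $j+1\in I$. There are three kinds of indices.
\begin{itemize}
\item If $j$ is odd, then $1-r_j^{\rm o}\ge\kappa$. Indeed, $1-r_j^{\rm o}\ge r_{j+1,j}$ for $j<2N-1$, and $r^{\rm o}_{2N-1}=0$.
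\item If $j$ is even and $j+1\in I$, then $r_j^{\rm o}\ge\kappa$.
\item If $j$ is even and $j+1\notin I$, then $s_{j+1}\ge\lambda(1-T_\circ/T)$. Hence $|s_j|\le b\,s_{j+1}$ with $b=\bar sT/(\lambda(T-T_\circ))$.
\end{itemize}
Now~\eqref{eq:odd} implies $\sum_j|s_j|\le(1+b)\Sigma/\kappa$. By~\eqref{eq:inverse} and~\eqref{eq:rbounds},
\[
\sum_{n<N}\Delta_n=\sum_l|\xi_l|\le\rho+2\sum_j|s_j|\le\rho+\frac{2(1+b)}{\kappa}\Sigma ,
\]
which is~\eqref{eq:stab}. $\blacksquare$

\subsection{Proof of Theorem~\ref{th:feedback}}\label{sec:pf2}
Suppose that $y_{n-1}<M$ on $[t_n,\infty)$, which is true for $n=0$. The quotient in~\eqref{eq:feedback} is positive and tends to infinity as $t\downarrow t_n$ and as $t\to\infty$. Thus $\lambda_n>0$, and $y_n$ attains the maximum $M$ at some $\pi_n>t_n$. By~\eqref{eq:unimodal}, $y_n$ increases up to $\pi_n$ and then decreases to zero. Hence $t_{n+1}$ is well defined and $y_n<M$ on $[t_{n+1},\infty)$. By induction, the rule is defined for all $n$. For $n\ge1$, the output rises from $m$ to $M$ and returns to $m$ on $[t_n,t_{n+1}]$.

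Fix $n\ge1$. Then $E_{2n}$ has a zero in $[t_n,\pi_n]$. To see this, consider the actual output and that of the 1-cycle fired at $t_n$. Both rise from $m$ to $M$. Call $y^{(1)}$ the one that peaks no later than the other, at a time $\theta\le\pi_n$, and call the other $y^{(2)}$. Their inputs $v^{(1)}$, $v^{(2)}$ decrease and, by~\eqref{eq:lag}, equal $M$ at the respective peaks. Therefore, $v^{(1)}(\theta)\le v^{(2)}(\theta)$. On the other hand, $y^{(1)}(\theta)\ge y^{(2)}(\theta)$, so~\eqref{eq:voc} gives
\[
\int_{t_n}^\theta\e^{at}\big(v^{(1)}-v^{(2)}\big)\,dt\ge0 .
\]
Hence $v^{(1)}-v^{(2)}=\pm E_{2n}$ vanishes somewhere in $[t_n,\theta]$.

Similarly, $E_{2n+1}$ has a zero in $[\pi_n,t_{n+1}]$. Compare the actual output with that of the 1-cycle fired at $t_{n+1}-T$. Both fall from $M$ and reach $m$ at $t_{n+1}$. Let $y^{(1)}$ now be the one that peaks no earlier than the other, at $\theta\ge\pi_n$. Then $v^{(1)}(\theta)\ge v^{(2)}(\theta)$, whereas the integral of $\e^{at}(v^{(1)}-v^{(2)})$ over $[\theta,t_{n+1}]$ is nonpositive by~\eqref{eq:voc}. This gives the zero.

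Move the time origin to $t_1$, and take these zeros as one-point intervals $J_i$, with all indices in $I$. The family is ordered and all $s_j$ vanish. For every $N$, Lemma~\ref{lem:inverse} gives $\xi_l=\eta_l$. Now~\eqref{eq:wbounds} and~\eqref{eq:rbounds} yield~\eqref{eq:conv}. In particular, $T_n\to T^*$, so $t_n\to\infty$ and the bounds on $y$ hold for all time. $\blacksquare$

\subsection{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:test}}
Suppose that $D<T'<T''$ and $R(T'')\le R(T')$. A suitably scaled 1-cycle of period $T''$ then lies in the corridor spanned by one of period $T'$. This contradicts~\eqref{eq:main} for large $N$. Hence $R$ is strictly increasing, and $T^*$ is a continuous function of $M/m$.

Under~\eqref{eq:steady}, the output stays in $[m-\varepsilon,M+\varepsilon]$ from some firing time on. Applying~\eqref{eq:main} from that time and letting $\varepsilon\to0$ gives $\limsup t_N/N\le T^*$. For a periodic solution with mean interval $T^*$, the right-hand side of~\eqref{eq:stab} is bounded in $N$, so the periodic sequence $\Delta_n$ is zero. Corollary~\ref{cor:rate} is proven.

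If~\eqref{eq:test} holds, the regimen of Step~3 satisfies all requirements, because the stable plant converges to the corresponding 1-cycle. Conversely, let a schedule satisfy them. Corollary~\ref{cor:rate} gives $T_{\min}\le T^*$, which is the first inequality in~\eqref{eq:test}.

The second inequality needs a proof only for $\lambda_{\max}<\infty$. It follows from the record argument behind the cycle lemma of \citet{DM47}. Fix $0<T'<T_{\min}$. The sequence $t_n-nT'$ is unbounded above, so it exceeds all its earlier terms for infinitely many $n$. For such $n$, one has $t_n-t_{n-k}\ge kT'$ for $1\le k\le n$. Since the unforced output tends to zero, Proposition~\ref{prop:cycle} gives
\[
y(t_n^-)\le o(1)+\lambda_{\max}\sum\nolimits_{k\ge1}g\big(\max(kT',t_*)\big).
\]
Let $n\to\infty$ along these indices, and then let $T'\uparrow T_{\min}$. As $T_{\min}\ge t_*$, the result is $m\le\lambda_{\max}z_{\min}(T_{\min})$. $\blacksquare$

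\subsection{Proof of Proposition~\ref{prop:counter}}
The construction rests on a familiar non-lattice tiling of the line. Let
\[
\Lambda(t)=\max(0,1-|t-1|),\qquad f(t)=\sum_{j=0}^{P-1}\Lambda(t-2j).
\]
Regard $f$ as an impulse response. Unit doses at the times $\{0,1\}+2P\mathbb Z$ have mean interval $P$ and produce the output $\sum_{i\in\mathbb Z}\Lambda(t-i)\equiv1$.

In contrast, $f_T(t)=\sum_{i\in\mathbb Z}f(t+iT)$ is not constant for any $T\ge2$. Otherwise, the Fourier transform, whose modulus is
\[
|\hat f(\nu)|=\Big(\frac{\sin\pi\nu}{\pi\nu}\Big)^2\,\Big|\sum_{j=0}^{P-1}\e^{-4\pi\mathrm{i}j\nu}\Big|,
\]
would vanish at all positive multiples of $1/T$. Since $0<1/T\le1/2$, the equality $\hat f(1/T)=0$ forces $2P/T\in\mathbb Z$. Then $1/T$ is a non-integer dyadic fraction, and one of its multiples is half an odd integer. At such a point $\hat f\ne0$, a contradiction.

For $T\ge2P$, the function $f_T$ ranges over $[0,1]$. By compactness of $[2,2P]$, there is thus $\gamma>0$ with $\max f_T-\min f_T\ge\gamma$ for all $T\ge2$. Also, $f_T\le P+1$ for these $T$.

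Approximate $f$ by the operator of \citet{S50}: for an integer $k'\ge1$, put
\[
g(t)=\sum_{i=0}^{2Pk'}f(i/k')\,\e^{-k't}\frac{(k't)^i}{i!},\qquad t\ge0 .
\]
This is the impulse response of a stable positive plant, namely, a cascade of identical first-order blocks whose output is a nonnegative combination of the states. It equals the expectation of $f(\Pi/k')$, where $\Pi$ is Poisson with mean $k't$. Since $f$ is $1$-Lipschitz, $|g(t)-f(t)|\le\sqrt{t/k'}$. Markov's inequality for $\e^{-\Pi}$ gives
\[
g(t)\le\mathbb P(\Pi\le2Pk')\le\e^{k'(2P-t/2)} .
\]
Use the first bound for $t\le5P$ and the second for $t\ge5P$. For any $\varepsilon>0$ and large $k'$, it follows that
\[
\sum\nolimits_{i\ge0}\max\nolimits_{[i,i+1]}|g-f|\le\varepsilon .
\]
For unit doses spaced at least one time unit apart, replacing $f$ by $g$ therefore changes the output by at most $\varepsilon$. The 2-cycle above lies in the corridor $[1-\varepsilon,1+\varepsilon]$. Every 1-cycle with $T\ge2$ has
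\[
R(T)\ge1+\frac{\gamma-2\varepsilon}{P+1+\varepsilon}>\frac{1+\varepsilon}{1-\varepsilon}
\]
for small $\varepsilon$, so it fits this corridor for no dose. $\blacksquare$

\section*{Conclusions}
For a reversible linear compartment network with one lag or infusion link, restricting corridor control to 1-cycles costs nothing in the long-run number of doses. The spanning 1-cycle has the longest mean interval and the largest mean dose of all schedules that hold the corridor, and no other periodic regime attains its rate. For the lag link, a no-overshoot feedback converges to it exponentially. Model feasibility over all schedules is decided by evaluating a single 1-cycle, provided that the required interval is no shorter than the time to peak when doses are capped. Optimality fails for general positive plants. Whether it persists for networks with two or more links in series, such as absorption combined with an effect site, is not settled here.

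\end{document}
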